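\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{Def}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}

\title{Circuit imbalances, diameters, and steepest descent: two short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ekbatani, Natura, and V\'egh proved two bounds in terms of the circuit imbalance
$\kappa_A$ of an $m\times n$ matrix: a polyhedron in standard equality form has
diameter $O((n-m)^3m\kappa_A\log(\kappa_A+n))$, and steepest-descent circuit
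augmentation stops after $O(n^2m\kappa_A\log(\kappa_A+n))$ steps.

We prove each of them, in a somewhat stronger form, in about a page from
textbook facts. The diameter bound follows because a random cost vector has at
most $e$ nearly optimal vertices in expectation. The iteration bound follows
because the steepness of every non-optimal feasible point lies in one of $n-m$
short intervals, read off from a single optimal dual solution.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $A\in\R^{m\times n}$. The nonzero vectors of $\ker(A)$ whose support is
inclusion-wise minimal are its \emph{elementary vectors}, and their supports are
the \emph{circuits} of $A$. We write $\EE(A)$ for the set of elementary vectors.
Since the work of Fulkerson~\cite{Ful68} and Rockafellar~\cite{Roc69}, these
vectors have served to carry arguments about cycles in networks over to linear
programming. What is lost on the way is measured by the following parameter,
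see~\cite{DHNV20,ENV22}.

\begin{Def}[Circuit imbalance]
If $\ker(A)\neq\{0\}$, let
\[
\kappa_A:=\max\bigl\{|g_i/g_j| :\ g\in\EE(A),\ i,j\in\supp(g)\bigr\}\,.
\]
\end{Def}

\paragraph{Two bounds}
Besides surveying this parameter, Ekbatani, Natura, and V\'egh~\cite{ENV22}
establish two new bounds.
\begin{enumerate}[(A)]
\item\label{A} \cite[Theorem 4.8]{ENV22}. The vertex-edge graph of
$\{x:\,Ax=b,\ x\ge0\}$ has diameter $O((n-m)^3m\kappa_A\log(\kappa_A+n))$.
\item\label{B} \cite[Theorem 8.4]{ENV22}. From any feasible point, the
steepest-descent algorithm solves $\min\{\pr{c}{x}:\,Ax=b,\ 0\le x\le u\}$ in
$O(n^2m\kappa_A\log(\kappa_A+n))$ augmentations.
\end{enumerate}
Both proofs have substantial prerequisites. Statement~\ref{A} is reduced,
through a second condition number and the self-duality of $\kappa_A$, to the
shadow simplex analysis of Dadush and H\"ahnle~\cite{DH16}. Statement~\ref{B}
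is obtained by tracking the dual solutions of an auxiliary linear program along
the run, and then freezing variables one at a time by a chain of four proximity
results. The purpose of this note is to prove both statements without these
tools.

\paragraph{Overview and contributions}
Section~\ref{sec:prelim} lists the classical facts that we use; no result
of~\cite{ENV22} or~\cite{DH16} is assumed. Section~\ref{sec:diam}
proves~\ref{A} (Theorem~\ref{thm:diam}). We keep the random route of Dadush and
H\"ahnle, but replace their surface-area estimates by a one-line comparison of
two densities.

Section~\ref{sec:steep} proves~\ref{B} (Theorem~\ref{thm:steep}). The proximity
results and the freezing argument are replaced by Lemma~\ref{lem:intervals},
which does not refer to the algorithm at all. A short extra calculation, not
needed for~\ref{B}, reduces the logarithmic factor to $\log(\kappa_A+2)$ and
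recovers the tight bound of Radzik and Goldberg for network flows
(Proposition~\ref{prop:sharp}). Sections~\ref{sec:diam} and~\ref{sec:steep} are
independent, and each describes the earlier ideas it builds on.

\section{Preliminaries}\label{sec:prelim}

Redundant equations can be deleted, so we assume that $A$ has rank $m$. The
cases $m=0$ and $m=n$ are trivial, and we assume $1\le m<n$. Throughout,
\[
d:=n-m=\dim\ker(A)\,,\qquad \kappa:=\kappa_A\,,\qquad \Gamma:=1+m\kappa\,.
\]
A \emph{basis} is the index set of $m$ linearly independent columns of $A$.
A circuit has at most $m+1$ elements, and so
\begin{equation}\label{eq:kappa}
\|g\|_\infty\le\kappa|g_j|\quad\text{and}\quad\|g\|_1\le\Gamma|g_j|
\qquad\text{for all } g\in\EE(A),\ j\in\supp(g)\,.
\end{equation}
Our proofs use no other property of $\kappa$.

\paragraph{Conformal decompositions}
A vector $g$ \emph{conforms to} $z$ if $g_iz_i>0$ for all $i\in\supp(g)$.

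\begin{lemma}[\cite{Ful68,Roc69}]\label{lem:conf}
Every $z\in\ker(A)$ is a sum of elementary vectors that conform to $z$.
\end{lemma}
\begin{proof}
The vectors of $\ker(A)$ conforming to $z$ form a pointed polyhedral cone, so
$z$ is a sum of nonzero vectors $g$ on its extreme rays. Each such $g$ is
elementary: if $h\in\ker(A)\setminus\{0\}$ had $\supp(h)\subsetneq\supp(g)$,
then for small $\delta>0$ both $g\pm\delta h$ would lie in the cone but not on
the ray of $g$.
\end{proof}

\paragraph{Linear programming}
We use two textbook facts, see e.g.~\cite{Sch86}.
\begin{enumerate}[(i)]
\item\label{f:graph} The vertex-edge graph of a nonempty pointed polyhedron is
connected, and a linear function that is bounded below on the polyhedron attains
its minimum at a vertex.
\item\label{f:dual} If $u\in\R^n$ and $\min\{\pr{c}{x}:\,Ax=b,\ 0\le x\le u\}$
is feasible, then it has an optimal basis. That is, there are an optimal
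solution $x^*$ and a reduced cost vector $r=c-A^\top y$ that vanishes on a
basis, such that $x^*_i=0$ whenever $r_i>0$, and $x^*_i=u_i$ whenever $r_i<0$.
\end{enumerate}

\section{The diameter of polyhedra}\label{sec:diam}

In this section, $P=\{x\in\R^n:\,Ax=b,\ x\ge0\}$. We allow $P$ to be degenerate
and unbounded. A point of $P$ is \emph{optimal for} $c$ if it minimizes
$\pr{c}{x}$ over $P$.

Polynomial diameter bounds were proved by Dyer and Frieze~\cite{DF94} for
totally unimodular matrices, and by Bonifas et al.~\cite{BDEHN14} for bounded
subdeterminants. Brunsch and R\"oglin~\cite{BR13} and Dadush and
H\"ahnle~\cite{DH16} obtained such bounds from random shadow paths. We show the
following, which implies~\ref{A} because $n=d+m\le2dm$.

\begin{theorem}\label{thm:diam}
The diameter of $P$ is at most $4e\lceil 3nd\kappa\ln(3n\kappa)\rceil$.
\end{theorem}

Two ideas in the proof come from~\cite{DH16}: joining both vertices to a common,
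exponentially distributed cost vector, and charging each vertex to a translate
of its normal cone. A geometric subdivision of such a route is also used by Bach
and Huiberts~\cite{BH25}. The difference lies in what is counted. Dadush and
H\"ahnle count the facets of the normal fan crossed by a random segment, which
takes two separate intersection bounds based on surface measures. We count the
vertices that are nearly optimal for a single random cost vector.

\subsection{Nearly optimal vertices}

For every vertex $v$, fix a basis $B\supseteq\supp(v)$, and let
$a^v\in\{0,1\}^n$ be the indicator vector of the complement of $B$. Thus,
$\|a^v\|_1=d$.

\begin{lemma}\label{lem:deep}
If $\|z\|_1<1/\kappa$, then $v$ is the unique optimum for $a^v+z$.
\end{lemma}
\begin{proof}
For $j\notin B$, let $g^j$ be the elementary vector with
$\supp(g^j)\subseteq B\cup\{j\}$ and $g^j_j=1$. By~\eqref{eq:kappa},
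$\pr{a^v+z}{g^j}\ge1-\kappa\|z\|_1>0$. For $x\in P\setminus\{v\}$ we have
$x-v=\sum_{j\notin B}x_jg^j$, where the coefficients are nonnegative and not all
zero. Hence $\pr{a^v+z}{x-v}>0$.
\end{proof}

Let $\VV(c)$ be the set of vertices that are optimal for some $c'$ with
$\|c-c'\|_1<1/(d\kappa)$. Let $X\in\R^n$ have independent exponential
coordinates of mean $1$. Its density is $f(\xi)=\exp(-\sum_i\xi_i)$ for
$\xi\ge0$, and $f(\xi)=0$ otherwise.

\begin{lemma}\label{lem:few}
For every $c\in\R^n$, we have $\mathbb{E}\,|\VV(c+X)|\le e$.
\end{lemma}
\begin{proof}
Suppose that $v\in\VV(c+X)$, as witnessed by $c'$. Then $v$ is the unique
optimum for
\[
c+X+\tfrac1d\,a^v=c'+\tfrac1d\bigl(a^v+d\,(c+X-c')\bigr)\,,
\]
since it is optimal for the first term on the right, and uniquely optimal for
the second by Lemma~\ref{lem:deep}. The random vector $X+a^v/d$ has density
$f(\xi-a^v/d)\le e\,f(\xi)$. Therefore,
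\[
\Pr[\,v\in\VV(c+X)\,]\le e\cdot\Pr[\,v\text{ is the unique optimum for }c+X\,]\,.
\]
The events on the right are disjoint for distinct $v$. Summing over $v$ proves
the lemma.
\end{proof}

\subsection{Connecting two vertices}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Let $v$ and $w$ be vertices, and set
\[
\eta:=\frac1{3nd\kappa}\,,\qquad
K:=\Bigl\lceil\frac{\ln(3n\kappa)}{\eta}\Bigr\rceil\,,\qquad
t_k:=e^{k\eta}-1\,.
\]
Let $U$ be the union of the $2K$ sets $\VV(X+t_ka)$, where $a\in\{a^v,a^w\}$ and
$0\le k<K$. Then $\mathbb{E}|U|\le2eK$ by Lemma~\ref{lem:few}, and
$\Pr[\|X\|_1\le2n]\ge1/2$ by Markov's inequality. We can thus fix $X\ge0$ with
$\|X\|_1\le2n$ and $|U|\le4eK$.

The costs $X+ta$ with $a\in\{a^v,a^w\}$ and $0\le t\le t_K$ form a connected set
$L$ of nonnegative vectors. Let $S$ be the set of vertices that are optimal for
some cost in $L$. As $t_K\ge3n\kappa-1>\kappa\|X\|_1$, Lemma~\ref{lem:deep} with
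$z=X/t_K$ gives $v,w\in S$. Moreover, $S$ induces a connected subgraph. Indeed,
by fact~\ref{f:graph}, every cost in $L$ has an optimal face with a nonempty
connected graph. So a partition of $S$ into two nonempty parts with no edge
between them would partition $L$ into two nonempty closed sets.

It remains to show that $S\subseteq U$. Let $a\in\{a^v,a^w\}$ and
$t_k\le t\le t_{k+1}$, and put $\theta:=(1+t_k)/(1+t)\in[e^{-\eta},1]$. The cost
$\theta(X+ta)$ has the same optima as $X+ta$, and
\[
\|\theta(X+ta)-(X+t_ka)\|_1=(1-\theta)\,\|a-X\|_1<\eta\cdot3n=\frac1{d\kappa}\,.
\]
Hence, every vertex that is optimal for $X+ta$ belongs to $\VV(X+t_ka)$.
\end{proof}

The gain over~\ref{A} in the exponents is incidental, and we do not claim it as
a new bound. It can also be obtained by applying the theorem on wide normal
cones \cite[Theorem 3]{DH16} directly in the Euclidean space $\ker(A)$.

\section{Steepest-descent circuit augmentation}\label{sec:steep}

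We now let $u,c\in\R^n$ and $P=\{x\in\R^n:\,Ax=b,\ 0\le x\le u\}$, and minimize
$\pr{c}{x}$ over $P$. A vector $z$ is a \emph{feasible direction} at $x\in P$ if
$x+\delta z\in P$ for some $\delta>0$. The \emph{steepness} of $x$ is
\[
\eps(x):=\max\Bigl(\{0\}\cup\bigl\{-\pr{c}{g}:\ g\in\EE(A)
\text{ is feasible at }x,\ \|g\|_1=1\bigr\}\Bigr)\,.
\]
The terms of a conformal decomposition of a feasible direction are feasible
directions, and their $\ell_1$-norms add up. So Lemma~\ref{lem:conf} yields
\begin{equation}\label{eq:steep}
-\pr{c}{z}\le\eps(x)\,\|z\|_1\qquad\text{for every feasible direction $z$ at $x$.}
\end{equation}
In particular, $x$ is optimal if and only if $\eps(x)=0$.

The \emph{steepest-descent algorithm} starts from any $x^{(0)}\in P$. While
$\eps_t:=\eps(x^{(t)})$ is positive, it picks any $g^{(t)}$ attaining the
maximum above, and moves to $x^{(t+1)}=x^{(t)}+\alpha_tg^{(t)}$ for the largest
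$\alpha_t$ that keeps this point in $P$. We call this \emph{augmentation $t$}.

For minimum-cost flows, this is the minimum mean cycle cancelling algorithm of
Goldberg and Tarjan~\cite{GT89}. For general linear programs, Bland bounded the
number of augmentations by $n$ times the number of possible steepness values;
see De Loera, Hemmecke, and Lee~\cite{DHL15}. The Goldberg--Tarjan analysis was
extended to linear programs in~\cite{ENV22} and, independently, by Gauthier and
Desrosiers~\cite{GD22}. Shorter circuit walks have since been constructed by
Dadush et al.~\cite{DKNV24} and by Natura~\cite{Nat26}, whose bound is
$O(m^2\log m)$. These walks follow neither the steepest-descent rule nor the
edges of the polyhedron, so they give neither~\ref{A} nor~\ref{B}. The next
theorem implies~\ref{B}, since $d\le n$ and $\Gamma\le2m\kappa$.

\begin{theorem}\label{thm:steep}
The steepest-descent algorithm reaches an optimal solution after at most
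$d^2\bigl(1+\frac12\Gamma\ln\Gamma\bigr)$ augmentations.
\end{theorem}

\subsection{The possible values of the steepness}

There may be exponentially many steepness values, but we show that they are
confined to $d$ short intervals. Fix $x^*$ and $r$ as in fact~\ref{f:dual}. Then
$r$ has at most $d$ nonzero entries, and $\pr{c}{z}=\pr{r}{z}$ for all
$z\in\ker(A)$.

The lower bound below is the familiar estimate behind Tardos's variable
fixing~\cite{Tar85,GT89}, applied to an exact dual optimum. A fixed dual optimum
also drives the simplex analyses of Ye~\cite{Ye11} and of Kitahara and
Mizuno~\cite{KM13}. Our observation is that the matching upper bound makes
variable fixing unnecessary.

\begin{lemma}\label{lem:intervals}
Let $x\in P\setminus\{x^*\}$, and let $j$ maximize $|r_j|$ subject to
$x_j\ne x^*_j$. Then
\[
|r_j|/\Gamma\le\eps(x)\le|r_j|\,.
\]
\end{lemma}
\begin{proof}
Let $g$ be a feasible direction at $x$. If $x_i=x^*_i$, then $r_ig_i\ge0$ by
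fact~\ref{f:dual}. The upper bound follows from
\begin{equation}\label{eq:upper}
-\pr{c}{g}=-\pr{r}{g}\le\sum_{i:\,x_i\ne x_i^*}|r_i|\,|g_i|\le|r_j|\,\|g\|_1\,.
\end{equation}
For the lower bound, Lemma~\ref{lem:conf} gives an $h\in\EE(A)$ that conforms to
$x^*-x$ and has $h_j\neq0$. It is feasible at $x$, and $r_ih_i\le0$ for all $i$
by fact~\ref{f:dual}. Using~\eqref{eq:kappa},
$-\pr{c}{h}\ge|r_j|\,|h_j|\ge|r_j|\,\|h\|_1/\Gamma$.
\end{proof}

\subsection{Geometric decrease and the iteration bound}

The second lemma is the cancellation argument of Edmonds and Karp~\cite{EK72},
in the form used for minimum mean cycles by Korte and Vygen
\cite[Chapter 9]{KV}. For linear programs, \eqref{eq:steep} and the monotonicity
of $\eps_t$ appear in \cite[Lemmas 4 and 5]{DHL15}. Let $\mu_t$ be the smallest
absolute value of a nonzero entry of $g^{(t)}$. By~\eqref{eq:kappa},
$\mu_t\ge1/\Gamma$.

\begin{lemma}\label{lem:decay}
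If augmentation $t+d$ takes place, then for some $q$ with $t<q\le t+d$,
\[
\eps_{t+d}\le\eps_q\le(1-2\mu_q)\,\eps_t\le(1-2/\Gamma)\,\eps_t\,.
\]
\end{lemma}
\begin{proof}
Say that two vectors \emph{conflict} if they have strictly opposite signs in
some coordinate. Let $p<q$ be such that $g^{(q)}$ conflicts with no $g^{(k)}$,
$p<k<q$. Then $g^{(q)}$ is already feasible at $x^{(p+1)}$: if $g^{(q)}_i>0$
then $x^{(p+1)}_i\le x^{(q)}_i<u_i$, and if $g^{(q)}_i<0$ then
$x^{(p+1)}_i\ge x^{(q)}_i>0$. Hence, $g^{(p)}+\delta g^{(q)}$ is feasible at
$x^{(p)}$ for all small $\delta>0$, and~\eqref{eq:steep} gives
\begin{equation}\label{eq:two}
\eps_p+\delta\eps_q\le\eps_p\,\|g^{(p)}+\delta g^{(q)}\|_1\,.
\end{equation}
The norm is at most $1+\delta$, so the case $q=p+1$ shows that the steepness
never increases.

Next, some two of $g^{(t)},\dots,g^{(t+d)}$ conflict. Otherwise, each of these
augmentations moves a variable to a bound at which all the later ones leave it,
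and we get $d+1$ linearly independent vectors in $\ker(A)$. Take a conflicting
pair $t\le p<q\le t+d$ with $q-p$ minimal. Then~\eqref{eq:two} applies. Because
of the cancellation in a conflicting coordinate, the norm in~\eqref{eq:two} is
at most $1+\delta-2\delta\mu_q$ for small $\delta$. Thus,
$\eps_q\le(1-2\mu_q)\eps_p$, and the lemma follows by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steep}]
Suppose that augmentations $0,\dots,T-1$ take place, and consider the
$\lceil T/d\rceil$ positive numbers $\eps_0,\eps_d,\eps_{2d},\dots$ with index
below $T$. By Lemma~\ref{lem:intervals}, each lies in one of the at most $d$
intervals $[\,|r_j|/\Gamma,\,|r_j|\,]$ with $r_j\ne0$. By
Lemma~\ref{lem:decay}, each is at most $e^{-2/\Gamma}$ times its predecessor, so
an interval contains at most $1+\frac12\Gamma\ln\Gamma$ of them. Hence,
$T/d\le d\,(1+\frac12\Gamma\ln\Gamma)$.
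\end{proof}

\subsection{A smaller logarithmic factor}

For flows in a digraph $(V,E)$, we have $\kappa=1$, $\Gamma\le|V|$, and
$d\le|E|$. Theorem~\ref{thm:steep} then gives the Goldberg--Tarjan bound
$O(|V||E|^2\log|V|)$. Radzik and Goldberg~\cite{RG94} improved this to
$O(|V||E|^2)$ and showed that the latter is tight. A more careful count with the
same two lemmas extends their upper bound to all linear programs.

\begin{prop}\label{prop:sharp}
The steepest-descent algorithm makes at most $d+d^2\,\Gamma\ln(\kappa+2)$
augmentations.
\end{prop}
\begin{proof}
For $\eps>0$, let
\[
\Phi(\eps):=\sum_{j\in\supp(r)}\ln\bigl(m+\min\{\Gamma,\,|r_j|/\eps\}\bigr)\,.
\]
Each term is nonincreasing in $\eps$ and varies by at most
$\ln(1+\Gamma/m)\le\ln(\kappa+2)$. It therefore suffices to show that
$\Phi(\eps_{t+d})\ge\Phi(\eps_t)+1/\Gamma$ whenever augmentation $t+d$ takes
place.

Take $q$ from Lemma~\ref{lem:decay}, and let $\mu:=\mu_q$ and
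$J:=\{j\in\supp(r):\,x^{(q)}_j\ne x^*_j\}$. For $j\in J$, put
$\sigma_j:=|r_j|/\eps_q$, and let $\sigma:=\sum_{j\in J}\sigma_j$. We have
$\sigma_j\le\Gamma$ by Lemma~\ref{lem:intervals}, and
$|r_j|/\eps_t\le(1-2\mu)\sigma_j$ by Lemma~\ref{lem:decay}. Further,
\eqref{eq:upper} and~\eqref{eq:kappa} give
$1\le\sum_{j\in J}\sigma_j|g^{(q)}_j|\le\kappa\mu\sigma$. Consequently,
\begin{align*}
\Phi(\eps_{t+d})-\Phi(\eps_t)
&\ge\sum_{j\in J}\ln\frac{m+\sigma_j}{m+(1-2\mu)\sigma_j}
\ge\sum_{j\in J}\frac{2\mu\sigma_j}{m+\sigma_j}
\ge\frac{2\mu\sigma}{m+\sigma}\\
&=\frac{2}{m/(\mu\sigma)+1/\mu}\ge\frac{2}{m\kappa+\Gamma}\ge\frac1\Gamma\,.
\qedhere
\end{align*}
\end{proof}

\end{document}
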